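# The Bit Complexity of Privileged Information in Knowledge Transfer over Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A student that receives $n$ labels sampled from a teacher with $S$ inputs and $A$ labels learns it in total variation at rate $\sqrt{SA/n}$. Zhao and Zhu showed that the rate becomes $SA/n$ if each sampled label comes with its probability, and $S/n$ if it comes with the whole soft label. We ask how many bits these real numbers are worth. The teacher may attach any $b$-bit tag to each sample, computed from its output on that query with private randomness. We determine the minimax rate for every $b$ up to absolute constants. For $b\ge2$ it is $SA/(bn)+S/n$, so two bits are worth an exact probability and order $A$ bits are worth a soft label. For $b=1$ it is $(SA/n)^{3/4+1/(4(A-1))}$. Even this partial gain requires the teacher to know $n$: the best exponent of a fixed one-bit rule is $1/2+1/(2(A-1))$. Randomization is necessary, since deterministic tags of bounded length never improve on the exponent $1/2$.

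## 1 Introduction

Knowledge distillation (Hinton et al., 2015) and learning with privileged information (Vapnik and Izmailov, 2015) both rest on the idea that a teacher can tell a student more than a label. Zhao and Zhu (2023) measured this benefit over a finite input space $\mathcal S$ and label space $\mathcal A$, of sizes $S$ and $A$. Their student sees $n$ pairs $(s,a)$, with $s$ drawn from an unknown $\rho$ and $a\sim\pi^\star(\cdot|s)$. The minimax rate is

- $\sqrt{SA/n}$ with *hard labels* only;
- $SA/n$ with *partial soft labels* $\pi^\star(a|s)$;
- $S/n$ with *soft labels* $\pi^\star(\cdot|s)$.

Both fast rates are attained by copying the revealed probabilities exactly. A copy made from rounded probabilities inherits the rounding error, so this method needs more digits as $n$ grows. The three protocols therefore leave open whether fast rates require an unbounded amount of information per sample.

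> *How many bits of privileged information per sample is a soft label worth?*

We let the teacher append a $b$-bit tag to each sampled label. Like a stateless API, it computes the tag from the current query alone and does not know $\rho$. We optimize over both the tagging rule and the student $\hat\pi$, under the same loss

$$\mathsf{TV}(\hat\pi,\pi^\star|\rho)=\sum_{s}\rho(s)\,\mathsf{TV}\big(\hat\pi(\cdot|s),\pi^\star(\cdot|s)\big).$$

### 1.1 Main Contributions and Clarifications

Throughout, $S\ge2$, $A\ge3$ and $n\ge SA$. We write

$$x=\frac{SA}{n}\in(0,1],\qquad \kappa=\frac{A}{A-1}\in\Big(1,\frac32\Big].$$

**Table 1.** Minimax rates. Except in the third row, the bounds match up to absolute constants. In the first row, $c>0$ is an absolute constant.

| Transfer via | Rate | Lower bound | Upper bound |
|---|---|---|---|
| $b$ deterministic bits, $b\le A$, $2^b\le c/x$ | $2^{-b/2}x^{1/2}$ | Theorem 3.1 | Theorem 3.2 |
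| one random bit | $x^{\frac34+\frac1{4(A-1)}}$ | Theorem 4.1 | Theorem 4.2 |
| one random bit, rule independent of $n$ | exponent $\frac12+\frac1{2(A-1)}$ | Theorem 4.3 | Theorem 4.3 |
| $b\ge2$ random bits | $x/b+S/n$ | Theorem 5.1 | Theorems 5.2, 5.3 |

The three rates of Zhao and Zhu are the cases $b=0$, $b=2$ and $b=A$. Our two-bit rule reads only $\pi^\star(a|s)$ and does not depend on $S$, $A$ or $n$. The lower bounds cover all rules that read the entire vector $\pi^\star(\cdot|s)$, with no continuity assumption.

The main technical step is the one-bit lower bound. Counting information at a single sample size suggests that one bit should already give the rate $x$. The obstruction is that one rule must serve inputs of every frequency, and we capture it by summing entropies over all scales.

The tags use private randomness, and a tag at $s$ does not depend on the teacher's outputs at other inputs. Remark 5.4 shows that shared randomness changes the answer. We do not optimize constants or running times.

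### 1.2 Related Works on Limited Privileged Information

The closest statistical work is by Wetterwald, Shayevitz and Wigger (2026). Their helper knows a scalar parameter and sends one deterministic $k$-valued message to an estimator holding $n$ samples. They show that the squared error is of order $1/(nk^2)$ up to a logarithm, using a cyclic quantizer. Section 3.2 uses the same quantizer. In our setting the number of samples at an input is unknown to the teacher, which reduces the gain in absolute error from $k$ to $\sqrt k$. Random tags, on the other hand, change the exponent of $n$.

Sattler et al. (2020) study quantized soft labels empirically. Dubey and Huo (2026) give rates for federated distillation from quantized logit vectors on a public probe set, with a protocol that spends at least one bit per class. Our two-bit rule spends two bits in total, whatever the number of classes.

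Several of our tools come from source–channel coding.

- Sending a source uncoded next to a coded signal is systematic coding (Shamai, Verdú and Zamir, 1998). The cost of serving decoders with different side information goes back to Heegard and Berger (1985).
- The sawtooth of Section 4.2 is the shift map (Vaishampayan and Costa, 2003).
- Interleaving digits into Cantor sets, with fixed or scale-dependent gaps, is used for Gaussian channels by Taherzadeh and Khandani (2008). Our random-digit rule implements their Scheme I by sampling, and our rotating rule adapts their gaps.
- Converses built from a chain of coarsened sources appear in Tian, Diggavi and Shamai (2011).
- Counting distinguishable laws by divergence covering is used for permutation channels (Tang and Polyanskiy, 2021).

To our knowledge, the rates in Table 1 for $b\ge1$ are new.

## 2 Preliminaries

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. The logarithm $\log$ and the divergence $\mathsf{KL}$ use base $e$. Entropy $H$ and mutual information $I$ are in bits. For nonnegative vectors, $\mathsf h^2(\mu,\nu)=\sum_i(\sqrt{\mu_i}-\sqrt{\nu_i})^2$. The $i$-th binary digit of a real number $w$ is $w^{(i)}=\lfloor2^iw\rfloor\bmod2$.

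### 2.1 Common Setup

A *$b$-bit rule* $Q$ assigns to every input $s$, label $a$ and $p\in\Delta(\mathcal A)$ a law $Q_s(\cdot|a,p)$ on $\{0,\dots,2^b-1\}$, measurably in $p$. It is *deterministic* if all these laws are point masses. The student knows $Q$ and observes $n$ independent triples

$$s\sim\rho,\qquad a\sim\pi^\star(\cdot|s),\qquad z\sim Q_s\big(\cdot\,|\,a,\pi^\star(\cdot|s)\big).$$

We write $P_{s,p}(a,z)=p(a)Q_s(z|a,p)$.

Most of our rules encode the *phase* of a probability $t$ at a frequency $M\ge1$:

$$w_M(t)=M\log t-\lfloor M\log t\rfloor\in[0,1),\qquad w_M(0)=0.$$

They are decoded by the *minimum-distance student*. Let $\hat P_s$ be the empirical law of $(a,z)$ at $s$, chosen arbitrarily if $s$ is unseen. This student takes $\hat\pi(\cdot|s)$ to be any $p$ that minimizes $\mathsf h^2(\hat P_s,P_{s,p})$ to within $1/n$.

### 2.2 Quantity of Interest

The risk of a rule and the minimax risk at budget $b$ are

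$$R(Q,n)=\inf_{\hat\pi}\sup_{\rho,\pi^\star}\mathbb E\,\mathsf{TV}(\hat\pi,\pi^\star|\rho),\qquad R_b=\inf_{b\text{-bit }Q}R(Q,n).$$

Thus the rule may depend on $(S,A,n)$ but not on $\rho$. Restricting the infimum to deterministic rules defines $R_b^{\det}$.

## 3 Transfer via Deterministic Tags

This level includes every way of rounding a probability or a logit to $b$ bits without randomness.

### 3.1 Hardness of Rounding

**Theorem 3.1.** *For every $b\ge0$,* $\;R_b^{\det}+x\gtrsim2^{-\kappa b/2}\sqrt x$.

A deterministic rule therefore needs at least $\kappa^{-1}\log_2(1/x)-O(1)$ bits to reach the rate $x$. The proof is in Appendix A.4.

### 3.2 Cyclic Rounding

The *cyclic rule* sends the first $b$ binary digits of $w_M(p(a))$, where $M=\max\{1,(2^bx)^{-1/2}\}$.

**Theorem 3.2.** *The cyclic rule satisfies* $R(Q,n)\lesssim2^{-b/2}\sqrt x+x$.

The proof is in Appendix B.2. Since $2^{-\kappa b/2}\asymp2^{-b/2}$ for $b\le A$, the two theorems give the first row of Table 1.

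## 4 Transfer via One Random Bit

A random bit has a real-valued bias, which repeated samples reveal with growing precision.

### 4.1 The Price of an Unknown Input Distribution

**Theorem 4.1.** $\;R_1\gtrsim x^{\frac34+\frac1{4(A-1)}}$.

The proof is in Appendix A.4. Informally, the exponent arises as follows. Let $4^L\approx1/x$ and suppose the risk is $2^rx$.

1. For any $k\le L$, the distribution $\rho$ can make almost every input appear about $A4^k$ times.
2. The labels then reveal $k$ binary digits of each probability, while the assumed risk requires $2k-r$ digits. The tags must supply digits $k$ through $2k-r$.
3. The rule does not know $k$, so the tags must carry *all* digits from $r$ to $2L-r$. This includes digits that a frequent input would have learned from its labels.
4. The $A$ biases hold $L$ readable digits each, and there are $A-1$ free probabilities.

Hence $2L-2r\le\kappa L$, which is the stated bound.

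### 4.2 Sawtooth and Rotating Rules

The *sawtooth rule* draws $z\sim\mathsf{Bernoulli}\big(w_M(p(a))\big)$ with $M=x^{-1/4}$.

**Theorem 4.2.** *The sawtooth rule satisfies $R(Q,n)\lesssim x^{3/4}$. Moreover,*

$$R_1\lesssim x^{\frac34+\frac1{4(A-1)}}.$$

The sawtooth rule is thus optimal when $A\gtrsim\log(1/x)$. For the remaining factor, note that the probability of the most likely label is determined by the others. Its tag is free to carry their digits in turn. We call this the *rotating rule* and analyze both rules in Appendix B.3.

### 4.3 Failure of Rules That Ignore the Sample Size

A deployed teacher rarely knows how often it will be queried. Without this knowledge, one bit loses almost all of its value when $A$ is large.

**Theorem 4.3.** *Fix $S$ and $A$, and note that $\kappa/2=\frac12+\frac1{2(A-1)}$.*

1. *If a single one-bit rule $Q$ satisfies $\sup_{n\ge SA}n^\gamma R(Q,n)<\infty$, then $\gamma\le\kappa/2$.*
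2. *There is a one-bit rule with $R(Q,n)\lesssim x^{\kappa/2}\log^4(2/x)+\sqrt A\,x$ for all $n\ge SA$.*

The two parts are proved in Appendices A.5 and B.3.

## 5 Transfer via Two or More Random Bits

### 5.1 A Lower Bound for Every Budget

**Theorem 5.1.** *For every $b\ge0$,* $\;R_b\gtrsim\dfrac{SA}{(b+1)n}+\dfrac Sn$.

The proof is in Appendix A.3.

### 5.2 Random Digits of the Log-Probability

The *random-digit rule* takes $w=w_1(p(a))$. It draws $G\in\{0,1,\dots\}$ with $\mathbb P(G=j)=\frac58(\frac38)^j$ and, independently, $U$ uniform on $\{1,2,3\}$. It sends

$$z=U\cdot w^{(3G+U)}\in\{0,1,2,3\}.$$

The student is never told $G$.

**Theorem 5.2.** *Under the random-digit rule, for all $s,p,p'$,*

$$\mathsf{TV}(p,p')\le581\,\mathsf h^2(P_{s,p},P_{s,p'}).\tag{1}$$

*The minimum-distance student satisfies $\mathbb E\,\mathsf{TV}(\hat\pi,\pi^\star|\rho)\lesssim SA/n$. With probability at least $1-\delta$, it satisfies*

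$$\mathsf{TV}(\hat\pi,\pi^\star|\rho)\lesssim\frac{SA+\log(1/\delta)}n.$$

The proof is in Appendix B.4. Hard labels give only $\mathsf{TV}\le\mathsf h$. Inequality (1) replaces $\mathsf h$ by its square, which is why two bits square the rate.

### 5.3 Tagging Blocks of Labels

With more bits, a tag can describe labels that were not sampled. We split $\mathcal A$ into blocks of size about $b/6$. Two bits encode the mass of the sampled block, and the others encode the conditional law inside it.

**Theorem 5.3.** *For every $b\ge2$, there is a $b$-bit rule, independent of $S$ and $n$, with*

$$R(Q,n)\lesssim\frac{SA}{bn}+\frac Sn.$$

The proof is in Appendix B.5. Together with Theorem 5.1, this shows that order $A$ bits are necessary and sufficient for the soft-label rate.

**Remark 5.4.** If $U$ is shared with the student, the single bit $w^{(3G+U)}$ determines $z$. One bit with shared randomness therefore attains the rate $x$, in contrast with Theorem 4.1.

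**Remark 5.5.** Inequality (1) also holds for countable $\mathcal A$, and it applies beyond tabular teachers. Let $\pi^\star$ belong to a finite class $\Pi$. Markov's inequality for the square root of the likelihood ratio shows that a fixed $\pi$ has tagged likelihood at least that of $\pi^\star$ with probability at most $\exp\big(-\frac n2\mathbb E_{s\sim\rho}\mathsf h^2(P_{s,\pi(\cdot|s)},P_{s,\pi^\star(\cdot|s)})\big)$. By a union bound, maximum likelihood has loss at most $1162\log(|\Pi|/\delta)/n$ with probability at least $1-\delta$.

## 6 Conclusion

For minimax transfer over finite domains, a partial soft label is worth two bits and a soft label is worth order $A$ bits. One random bit falls polynomially short of a partial soft label, as does any bounded number of deterministic bits. Two directions remain open.

- We have not determined the exact rates for tags with three symbols, for one bit when $A=2$, or for deterministic tags outside the range of Table 1.
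- A teacher that knows $\rho$, or whose tags may describe other inputs, is not covered by our lower bounds.

## Appendix A Information-Theoretic Arguments

### A.1 Additional Notation and Reduction to One Input

Fix a rule $Q$. Let $\mathcal A=\{1,\dots,A\}$ and $d=A-1$. For $\theta\in[0,1)^d$, define

$$p_\theta(a)=\frac{1+\theta_a}{4d}\quad(a\le d),\qquad p_\theta(A)=1-\sum_{a\le d}p_\theta(a)\ge\frac12.$$

Fix an input $s_0$. Let $\theta$ be uniform on $[0,1)^d$, and let $J$ be independent of $\theta$ and uniform on $\mathcal S\setminus\{s_0\}$. Given $(\theta,J)$, let $D_m$ consist of $m$ independent draws from $P_{J,p_\theta}$. Define the Bayes risk

$$\beta(m)=\min_{\hat\theta}\ \frac1d\,\mathbb E\big\|\hat\theta(D_m,J)-\theta\big\|_1.$$

Let $X_j=(\theta_a^{(j)})_{a\le d}$ and $T_j=(X_1,\dots,X_j)$, with $T_0$ constant.

**Lemma A.1.** *For every integer $0\le m\le n/S$,*

$$\beta(m)\le\frac{128\,n\,R(Q,n)}{S(m+1)}.$$

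*Proof.* Put $\rho(s)=(2m+1)/(4n)$ for $s\ne s_0$. These masses sum to at most $(2n+S)/(4n)\le1$, and we place the remainder on $s_0$. Let $\pi^\star(\cdot|s)=p_{\theta_s}$, where the vectors $\theta_s$ are independent and uniform.

Any student defines estimates $\hat\theta_{s,a}=4d\,\hat\pi(a|s)-1$, which satisfy

$$\mathsf{TV}\big(\hat\pi(\cdot|s),p_{\theta_s}\big)\ge\frac{\|\hat\theta_s-\theta_s\|_1}{8d}.$$

By Markov's inequality, an input $s\neq s_0$ appears at most $m$ times with probability at least $1/2$. Given the sequence of inputs, the data at other inputs are independent of $\theta_s$ and of the data at $s$. Also, the Bayes risk at $s$ is nonincreasing in the number of samples. Summing over $s\ne s_0$ gives

$$R(Q,n)\ge(S-1)\cdot\frac{2m+1}{4n}\cdot\frac12\cdot\frac{\beta(m)}8\ge\frac{S(m+1)\beta(m)}{128n}.\qquad\blacksquare$$

### A.2 The Entropy of One Digit

An *$\eta$-summary* of $Q$ is a finite-valued function $W$ of $(\theta,J)$, together with tag laws $F_a^W$ determined by $W$, such that

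$$\mathsf{KL}\big(Q_J(\cdot|a,p_\theta)\,\|\,F_a^W\big)\le\eta\qquad\text{for all }a,\theta,J.$$

The next lemma says that a digit which the student learns before the labels reveal it must be nearly determined by the summary and the earlier digits.

**Lemma A.2.** *For every $\eta$-summary and all integers $j,m\ge0$,*

$$H(X_{j+1}|T_j,W,J)\le\frac{m(4^{-j}+\eta)}{\log2}+4d\big(2^j\beta(m)\big)^{1/4}.$$

*Proof.* Since $X_{j+1}$ is a function of $\theta$ and conditioning reduces entropy,

$$H(X_{j+1}|T_j,W,J)\le I(\theta;D_m|T_j,W,J)+H(X_{j+1}|D_m,J).$$

*The information term.* Let $\tilde\theta$ be $\theta$ truncated after $j$ digits. The law $\tilde P(a,z)=p_{\tilde\theta}(a)F_a^W(z)$ is determined by $(T_j,W)$. The variational upper bound on mutual information therefore gives

$$I(\theta;D_m|T_j,W,J)\le\frac m{\log2}\,\mathbb E\,\mathsf{KL}(P_{J,p_\theta}\|\tilde P).$$

By the chain rule, this divergence is at most $\chi^2(p_\theta\|p_{\tilde\theta})+\eta$. Treating the first $d$ labels and the last label separately,

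$$\chi^2(p_\theta\|p_{\tilde\theta})\le d\cdot4d\Big(\frac{2^{-j}}{4d}\Big)^2+2\Big(\frac{2^{-j}}4\Big)^2\le4^{-j}.$$

*The entropy term.* Let $\hat\theta$ attain $\beta(m)$, and put $e_a=\mathbb P(\hat\theta_a^{(j+1)}\ne\theta_a^{(j+1)})$. If these digits differ, a multiple of $2^{-j-1}$ lies between $\hat\theta_a$ and $\theta_a$. Hence, for every $u>0$,

$$e_a\le\mathbb P\big(\mathrm{dist}(\theta_a,2^{-j-1}\mathbb Z)\le u\big)+\mathbb P\big(|\hat\theta_a-\theta_a|>u\big)\le2^{j+2}u+\frac{\mathbb E|\hat\theta_a-\theta_a|}u.$$

Averaging over $a$ and optimizing $u$ gives $d^{-1}\sum_ae_a\le4\sqrt{2^j\beta(m)}$. The binary entropy of $e_a$ is at most $2\sqrt{e_a}$ bits. Fano's inequality in each coordinate, followed by Jensen's inequality, yields

$$H(X_{j+1}|D_m,J)\le\sum_a2\sqrt{e_a}\le4d\big(2^j\beta(m)\big)^{1/4}.\qquad\blacksquare$$

If $\eta\le10\cdot4^{-L}$ and $m=d2^l$ for an integer $l\ge0$, the lemma gives

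$$\frac1dH(X_{j+1}|T_j,W,J)\le16\cdot2^{\,l-2\min(j,L)}+4\big(2^j\beta(d2^l)\big)^{1/4}.\tag{2}$$

We will sum these bounds with the chain rule. For integers $0\le r\le k$,

$$dk=H(T_k|J)\le H(W)+dr+\sum_{j=r}^{k-1}H(X_{j+1}|T_j,W,J).\tag{3}$$

No sample size appears in (3), so we may choose a different $l$ for each digit.

### A.3 Proof of Theorem 5.1

Take $W$ constant and every $F_a^W$ uniform, so that $\eta=b\log2$. Lemma A.2 with $j=0$ gives

$$d\le m(b+2)+4d\,\beta(m)^{1/4}.$$

Choose $m=\lfloor d/(2b+4)\rfloor\le n/S$. Then $\beta(m)\ge8^{-4}$ and $m+1\ge\max\{1,d/(2b+4)\}$. Lemma A.1 completes the proof. $\blacksquare$

### A.4 Proofs of Theorems 3.1 and 4.1

**Lemma A.3.** *For every integer $L\ge0$, every one-bit rule has a $(10\cdot4^{-L})$-summary with $H(W)\le AL$.*

*Proof.* Put $\varepsilon=\pi2^{-L-2}$. Write a bias as $\sin^2\phi$ with $\phi\in[0,\pi/2]$. Round $\phi$ to the nearest of the $2^L$ points $\varepsilon,3\varepsilon,\dots,\pi/2-\varepsilon$, and call it $\psi$.

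We have $|\phi-\psi|\le\varepsilon\le\sin2\varepsilon\le\sin2\psi$, and so $|\sin(\phi+\psi)|\le2\sin2\psi$. The $\chi^2$-divergence of the original coin from the rounded coin is therefore

$$\frac{(\sin^2\phi-\sin^2\psi)^2}{\sin^2\psi\cos^2\psi}=\frac{4\sin^2(\phi-\psi)\sin^2(\phi+\psi)}{\sin^22\psi}\le16\varepsilon^2\le10\cdot4^{-L}.$$

Let $W$ list the rounded values of the $A$ biases $Q_J(1|a,p_\theta)$. $\blacksquare$

**Proposition A.4.** *Let $L\ge0$ be the largest integer with $d4^L\le n/S$, so that $4^L\asymp1/x$. If $Q$ has a $(10\cdot4^{-L})$-summary with $H(W)\le d\nu$, then*

$$R(Q,n)+x\gtrsim2^{-\nu/2}\sqrt x.$$

*Proof.* Write $R=R(Q,n)$. Let $r$ be the least nonnegative integer with $128nR/S\le d2^r$. Since $n/(Sd)=\kappa/x$, minimality gives

$$2^r\le1+384R/x.\tag{4}$$

By Lemma A.1, $\beta(d2^l)\le2^{r-l}$ for $0\le l\le2L$.

We claim that $r\ge L-\nu/2-330$. This is clear if $r\ge L$, so assume $r<L$. For $r\le j<2L-r$, define

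$$\sigma_j=2\min(j,L)-j-r=\min\{j-r,\ 2L-r-j\}\ge0.$$

Apply (2) with $l=j+r+\lceil\sigma_j/2\rceil$, which is at most $2\min(j,L)\le2L$. We obtain

$$\frac1dH(X_{j+1}|T_j,W,J)\le16\cdot2^{-\lfloor\sigma_j/2\rfloor}+4\cdot2^{-\sigma_j/8}\le27\cdot2^{-\sigma_j/8}.$$

Each nonnegative integer occurs at most twice among the $\sigma_j$. The right-hand sides therefore sum to at most $54/(1-2^{-1/8})<660$. Now (3) with $k=2L-r$ gives $2L-r\le\nu+r+660$, which proves the claim.

By (4), $x+384R\ge x2^r\gtrsim x2^{L-\nu/2}\asymp2^{-\nu/2}\sqrt x$. $\blacksquare$

*Proof of Theorem 3.1.* For a deterministic rule, let $W$ list the tags of all $A$ labels at $(J,p_\theta)$. This is a $0$-summary with $H(W)\le Ab$. Apply Proposition A.4 with $\nu=\kappa b$. $\blacksquare$

*Proof of Theorem 4.1.* By Lemma A.3, Proposition A.4 applies to every one-bit rule with $\nu=\kappa L$. Hence

$$R_1+x\gtrsim x^{\frac12+\frac\kappa4}=x^{\frac34+\frac1{4(A-1)}}.$$

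Theorem 5.1 gives $x\lesssim R_1$, which removes the additive term. $\blacksquare$

### A.5 Proof of Theorem 4.3, Part 1

We may assume $\gamma>1/2$. Lemma A.1 with $n=SA2^l$ gives a constant $C$ such that $\beta(d2^l)\le C2^{-\gamma l}$ for all $l\ge0$.

Take any integer $L\ge0$ and the summary of Lemma A.3. For $0\le j<\lfloor2\gamma L\rfloor$, put

$$\sigma_j=2\min(j,L)-j/\gamma=\min\{(2-1/\gamma)j,\ 2L-j/\gamma\}\ge0.$$

With $l=\lfloor j/\gamma+\sigma_j/2\rfloor$, inequality (2) gives

$$\frac1dH(X_{j+1}|T_j,W,J)\le16\cdot2^{-\sigma_j/2}+4(2^\gamma C)^{1/4}\,2^{-\gamma\sigma_j/8}.$$

These terms decay geometrically from both ends of the range of $j$, so their sum is bounded independently of $L$. Inequality (3) with $r=0$ gives $\lfloor2\gamma L\rfloor\le\kappa L+O(1)$. Letting $L\to\infty$ shows that $\gamma\le\kappa/2$. $\blacksquare$

## Appendix B Arguments for Specific Rules

### B.1 Two Common Steps

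Both lemmas in this subsection hold for all $S,A,n\ge1$.

**Lemma B.1.** *Suppose each $Q_s(\cdot|a,p)$ is supported on at most four tags. Suppose also that*

$$\mathsf{TV}(p,p')\le\omega\big(\mathsf h^2(P_{s,p},P_{s,p'})\big)\qquad\text{for all }s,p,p',$$

*where $\omega$ is concave and nondecreasing. Let $P$ and $\hat P$ be the true and empirical laws of $(s,a,z)$. Then the minimum-distance student satisfies*

$$\mathsf{TV}(\hat\pi,\pi^\star|\rho)\le\omega\big(16\,\mathsf h^2(\hat P,P)+2/n\big),\qquad\mathbb E\,\mathsf{TV}(\hat\pi,\pi^\star|\rho)\le\omega(66x).$$

*Proof.* Write $P_s=P_{s,\pi^\star(\cdot|s)}$. The triangle inequality and the choice of $\hat\pi$ give

$$\mathsf h^2(P_{s,\hat\pi(\cdot|s)},P_s)\le4\,\mathsf h^2(\hat P_s,P_s)+2/n.$$

Lemma C.1, applied at each $s$, gives $\sum_s\rho(s)\mathsf h^2(\hat P_s,P_s)\le4\,\mathsf h^2(\hat P,P)$. Jensen's inequality proves the first claim. The law $P$ has at most $4SA$ atoms, so $\mathbb E\,\mathsf h^2(\hat P,P)\le4x$ by Lemma C.2. A second use of Jensen's inequality proves the other claim. $\blacksquare$

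From now on, fix $s,p,p'$ and abbreviate

$$y=\mathsf h^2(P_{s,p},P_{s,p'}),\qquad w_a=w_M(p(a)),\qquad F_a=Q_s(\cdot|a,p).$$

Primes denote the same objects for $p'$.

**Lemma B.2.** *For every rule, every $M\ge1$ and every $\mathcal B\subseteq\mathcal A$,*

$$\sum_ap(a)\|F_a-F_a'\|_\infty^2\le4y,\tag{5}$$

$$\sum_{a\in\mathcal B}|p(a)-p'(a)|\le9My+\frac2M\sum_{a\in\mathcal B}p(a)|w_a-w_a'|.\tag{6}$$

*In particular,*

$$\mathsf{TV}(p,p')\le5My+\frac1M\sum_ap(a)|w_a-w_a'|.\tag{7}$$

*Proof.* Fix $a$. Put $t=p(a)$, $t'=p'(a)$ and $y_a=\mathsf h^2(tF_a,t'F_a')$, so that $y=\sum_ay_a$. Lemma C.1 gives $t\|F_a-F'_a\|_\infty^2\le4y_a$, which proves (5). It also gives $(\sqrt t-\sqrt{t'})^2\le y_a$.

If $tt'=0$, then $|t-t'|\le y_a$. Otherwise let $u=|\log(t/t')|$.

- If $u\ge1/(2M)$, then
$$|t-t'|=(\sqrt t-\sqrt{t'})^2\coth(u/4)\le(1+4/u)\,y_a\le9My_a.$$
- If $u<1/(2M)$, then $Mu$ is the distance from $M\log(t/t')$ to the nearest integer. Since $w_a-w_a'$ differs from $M\log(t/t')$ by an integer, $Mu\le|w_a-w_a'|$. Hence
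$$|t-t'|\le t(e^u-1)\le2tu\le2t|w_a-w_a'|/M.$$

Summing over $\mathcal B$ proves (6). $\blacksquare$

### B.2 Proof of Theorem 3.2

If the tags of $a$ under $p$ and $p'$ agree, then $|w_a-w_a'|\le2^{-b}$. Otherwise $\|F_a-F_a'\|_\infty=1$. In both cases,

$$|w_a-w_a'|\le2^{-b}+\|F_a-F_a'\|_\infty^2.$$

By (5) and (7), Lemma B.1 applies with $\omega(y)=9My+2^{-b}/M$. Substituting $M=\max\{1,(2^bx)^{-1/2}\}$ gives the result. $\blacksquare$

### B.3 Proofs of Theorem 4.2 and Theorem 4.3, Part 2

**The sawtooth rule.** Here $\|F_a-F_a'\|_\infty=|w_a-w_a'|$. Inequality (5) and Cauchy–Schwarz give $\sum_ap(a)|w_a-w_a'|\le2\sqrt y$. By (7), Lemma B.1 applies with $\omega(y)=5My+2\sqrt y/M$. For $M=x^{-1/4}$ the risk is $O(x^{3/4})$.

**The rotating rule.** Identify $\mathcal A$ with $\mathbb Z/A\mathbb Z$, and let $\mathcal I_a=\{i\ge1:i\not\equiv a\pmod A\}$. The parameters are a frequency $M\ge1$ and gaps $g_1\ge g_2\ge\dots\ge0$ satisfying

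$$\sum_{i\ge1}2^{i/\kappa}g_i\le\frac13.\tag{8}$$

We first construct maps $\varphi_a:\{0,1\}^{\mathcal I_a}\to[0,1/3]$ such that

$$\xi_i\ne\xi_i'\quad\Longrightarrow\quad|\varphi_a(\xi)-\varphi_a(\xi')|\ge g_i.\tag{9}$$

Enumerate $\mathcal I_a$ as $i_1<i_2<\cdots$ and define

$$\tau_k=\sum_{u\ge k}2^{u-k}g_{i_u},\qquad\varphi_a(\xi)=\sum_{k\ge1}(\tau_k-\tau_{k+1})\,\xi_{i_k}.$$

We have $u\le i_u-\lfloor i_u/A\rfloor\le i_u/\kappa+1$, so (8) gives $\tau_1\le1/3$. Also $\tau_k\to0$ and $\tau_k-\tau_{k+1}=g_{i_k}+\tau_{k+1}\ge0$. Thus $\varphi_a$ takes values in $[0,1/3]$.

Suppose $\xi$ and $\xi'$ first differ at $i_k$. That position contributes $g_{i_k}+\tau_{k+1}$ to the difference, while all later positions contribute at most $\tau_{k+1}$ in total. Since the gaps are nonincreasing, (9) follows.

Call the most likely label under $p$ the *leader* $a_0$, breaking ties in a fixed order. The rule draws $z\sim\mathsf{Bernoulli}(q_a)$, where

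$$q_a=\varphi_a\Big(\big(w_a^{(i)}\big)_{i\in\mathcal I_a}\Big)\quad(a\ne a_0),\qquad q_{a_0}=\frac23+\varphi_{a_0}\Big(\big(w_{i\bmod A}^{(i)}\big)_{i\in\mathcal I_{a_0}}\Big).$$

Each label other than the leader thus hands every $A$-th digit of its phase to the leader.

**Lemma B.3.** *Let $\Lambda\ge1$ be an integer, and suppose $2^{-i}\le\Gamma g_i^2$ for all $i\le\Lambda$. Then the rotating rule satisfies*

$$R(Q,n)\lesssim\Big(M+\frac\Gamma M+\sqrt A\Big)x+\frac{2^{-\Lambda}}M.$$

*Proof.* Let $a_0$ be the leader of $p$.

If $p'$ has a different leader, then $|q_{a_0}-q'_{a_0}|\ge1/3$. Since $p(a_0)\ge1/A$, inequality (5) gives $y\ge1/(36A)$. Hence $\mathsf{TV}(p,p')\le\sqrt y\le6\sqrt A\,y$.

Now suppose the leaders agree. For $a\ne a_0$, let $j_a\in\{1,2,\dots,\infty\}$ be the first position at which $w_a$ and $w_a'$ differ. Then $|w_a-w_a'|\le2^{1-j_a}$. We split $\sum_{a\ne a_0}p(a)|w_a-w_a'|$ into three groups.

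- The labels with $j_a>\Lambda$ contribute at most $2^{-\Lambda}$ in total.
- A label with $j_a\le\Lambda$ and $j_a\in\mathcal I_a$ has $g_{j_a}\le|q_a-q_a'|$ by (9). It contributes at most $2\Gamma p(a)(q_a-q_a')^2$.
- Every remaining label has $j_a\le\Lambda$ and $j_a\equiv a\pmod A$. These positions are distinct, and the leader carries the corresponding digits. If $j$ is the least of them, (9) shows that this group contributes at most
$$p(a_0)\,2^{2-j}\le4\Gamma p(a_0)g_j^2\le4\Gamma p(a_0)(q_{a_0}-q_{a_0}')^2.$$

By (5), the whole sum is at most $2^{-\Lambda}+16\Gamma y$. Since $p$ and $p'$ both sum to one, $\mathsf{TV}(p,p')\le\sum_{a\ne a_0}|p(a)-p'(a)|$. Using (6), we conclude that in both cases

$$\mathsf{TV}(p,p')\le\Big(9M+\frac{32\Gamma}M+6\sqrt A\Big)y+\frac{2^{1-\Lambda}}M.$$

Lemma B.1 completes the proof. $\blacksquare$

In both proofs below, $\Lambda=\lceil(\kappa/2)\log_2(2/x)\rceil$. Thus $2^\Lambda\asymp x^{-\kappa/2}$ and $2^\Lambda\ge x^{-\kappa/2}$.

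*Proof of Theorem 4.2.* The sawtooth bound was proved above. If $x\ge A^{-4}$, then $x^{1/(4(A-1))}\ge A^{-1/(A-1)}\ge1/2$, and the sawtooth rule also gives the second claim.

If $x<A^{-4}$, use the rotating rule with

$$M=2^{\Lambda(1/\kappa-1/2)},\qquad g_i=\frac{2^{-i/2}}{30M}\,\mathbf 1\{i\le\Lambda\}.$$

Since $1/\kappa-1/2\ge1/6$, we have

$$\sum_{i\le\Lambda}2^{i(1/\kappa-1/2)}\le\frac M{1-2^{-1/6}}\le10M,$$

so (8) holds. Moreover, $M\asymp x^{-(2-\kappa)/4}$ and $M\ge x^{-1/8}\ge\sqrt A$. Lemma B.3 with $\Gamma=900M^2$ gives

$$R(Q,n)\lesssim Mx+2^{-\Lambda}/M\asymp x^{(2+\kappa)/4}=x^{\frac34+\frac1{4(A-1)}}.\qquad\blacksquare$$

*Proof of Theorem 4.3, part 2.* Take $M=1$ and $g_i=2^{-i/\kappa}/(6i^2)$. This rule satisfies (8) and does not depend on $n$. Lemma B.3 applies with

$$\Gamma=36\Lambda^4\,2^{\Lambda(2/\kappa-1)}\lesssim x^{\kappa/2-1}\log^4(2/x),$$

which gives the stated bound. $\blacksquare$

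### B.4 Proof of Theorem 5.2

Let $\lambda=3/8$. For $u\in\{1,2,3\}$, the random-digit rule has

$$F_a(u)=\frac{1-\lambda}3\sum_{j\ge0}\lambda^j\,w_a^{(3j+u)}.$$

Suppose $w_a$ and $w_a'$ first differ at position $3j+u$. Then $|w_a-w_a'|\le8^{-j}\le\lambda^{2j}$, whereas

$$|F_a(u)-F_a'(u)|\ge\frac{(1-\lambda)\lambda^j-\lambda^{j+1}}3=\frac{\lambda^j}{12}.$$

Hence $|w_a-w_a'|\le144\|F_a-F_a'\|_\infty^2$. With $M=1$, inequalities (5) and (7) give $\mathsf{TV}(p,p')\le5y+576y$, which is (1).

Lemma B.1 with $\omega(y)=581y$ gives the bound in expectation. Its first claim, combined with Lemma C.2, gives the high-probability bound. This proof is valid for all $S,A,n\ge1$. $\blacksquare$

### B.5 Proof of Theorem 5.3

For $b<8$, use Theorem 5.2. For $b\ge8$, let $k=\lfloor(b-2)/6\rfloor\ge b/13$.

**A code for one block.** By the volume bound, the unit ball of $\ell_1^k$ has a $(1/16)$-net with at most $33^k\le2^{6k}$ points. For $v$ in this ball, put $v_0=v$. Let $c_j(v)$ be the net point nearest to $v_j$, with ties broken in a fixed order, and put $v_{j+1}=16(v_j-c_j(v))$. Every $v_j$ lies in the ball.

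Let $K_v$ be the law of $c_G(v)$, where now $\mathbb P(G=j)=\frac34\,4^{-j}$ for $j\ge0$. Suppose the sequences $(c_j(v))$ and $(c_j(v'))$ first differ at $j$. Then $\|v-v'\|_1\le2\cdot16^{-j}$, while

$$K_v(c_j(v))-K_{v'}(c_j(v))\ge\tfrac34\,4^{-j}-4^{-j-1}=\tfrac12\,4^{-j}.$$

If the sequences never differ, then $v=v'$. In either case,

$$\|v-v'\|_1\le8\|K_v-K_{v'}\|_2^2.\tag{10}$$

Let $v$ be a law on a block of at most $k$ labels. The empirical law $\hat K$ of $N\ge1$ draws from $K_v$ satisfies $\mathbb E\|\hat K-K_v\|_2^2\le1/N$. Choose a law $\hat v$ on the block that minimizes $\|K_{\hat v}-\hat K\|_2^2$ to within $1/N$. Then $\mathbb E\|K_{\hat v}-K_v\|_2^2\le6/N$, and (10) gives

$$\mathbb E\,\mathsf{TV}(\hat v,v)\le\frac{48}{N+1}.\tag{11}$$

This also holds for $N=0$, with any $\hat v$.

**The rule.** Partition $\mathcal A$ into $A'=\lceil A/k\rceil$ blocks of size at most $k$. When the sampled label lies in block $C$, send two independent tags:

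- the random-digit tag of the block probability $p(C)$;
- a draw from $K_{p(\cdot|C)}$.

This uses $2+6k\le b$ bits.

**The student.** Estimate the block probabilities by Theorem 5.2, treating the blocks as labels. Estimate each conditional law $v_{s,C}=\pi^\star(\cdot|s,C)$ as above, and multiply the two estimates. Put $\mu(s,C)=\rho(s)\pi^\star(C|s)$. By the triangle inequality, the loss is at most the loss on the block probabilities plus

$$\sum_{(s,C):\,\mu(s,C)>0}\mu(s,C)\,\mathsf{TV}(\hat v_{s,C},v_{s,C}).$$

The first loss has expectation $O(SA'/n)$. The number of samples at $(s,C)$ is $\mathsf{Binomial}(n,\mu(s,C))$. By (11) and Lemma C.3, the sum has expectation at most $48SA'/(n+1)$. Since $A'\le1+13A/b$, the theorem follows. $\blacksquare$

## Appendix C Auxiliary Lemmas

For probability vectors we use the standard inequalities $\|F-F'\|_\infty\le\mathsf{TV}(F,F')\le\mathsf h(F,F')$ and $\mathsf h^2\le\mathsf{KL}\le\chi^2$.

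**Lemma C.1.** *For laws $F,F'$ and numbers $t,t'\ge0$,*

$$|\sqrt t-\sqrt{t'}|\le\mathsf h(tF,t'F'),\qquad t\,\mathsf h^2(F,F')\le4\,\mathsf h^2(tF,t'F').$$

*Proof.* The first claim is the reverse triangle inequality for the vectors $\sqrt{tF}$ and $\sqrt{t'F'}$. For the second,

$$\sqrt t\,\mathsf h(F,F')=\mathsf h(tF,tF')\le\mathsf h(tF,t'F')+|\sqrt t-\sqrt{t'}|\le2\,\mathsf h(tF,t'F').\qquad\blacksquare$$

**Lemma C.2.** *Let $\hat P$ be the empirical law of $n$ independent draws from a law $P$ with at most $k$ atoms. Then $\mathbb E\,\mathsf h^2(\hat P,P)\le k/n$. With probability at least $1-\delta$,*

$$\mathsf h^2(\hat P,P)\le\frac{2\big(k\log2+\log(1/\delta)\big)}n.$$

*Proof.* The first claim follows from $\mathbb E\,\chi^2(\hat P\|P)\le(k-1)/n$. Agrawal (2020) proves that

$$\mathbb E\exp\big(t\,\mathsf{KL}(\hat P\|P)\big)\le(1-t/n)^{-(k-1)}\qquad\text{for }0\le t<n.$$

Take $t=n/2$ and apply Markov's inequality. $\blacksquare$

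**Lemma C.3.** *If $N\sim\mathsf{Binomial}(n,\mu)$, then $\mu\,\mathbb E\frac1{N+1}\le\frac1{n+1}$.*

*Proof.* The left side equals $\mu\int_0^1(1-\mu+\mu u)^n\,du=\dfrac{1-(1-\mu)^{n+1}}{n+1}$. $\blacksquare$
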